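# A Polynomial-Time Approximation Scheme for Stationary Points of Piecewise Affine Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and So showed that deciding whether a given point is $\varepsilon$-stationary for a piecewise affine (PA) function is NP-hard. We show that such a point can nevertheless be *found* in polynomial time for every fixed relative accuracy. Let $f=h-g$ be bounded below, where $h$ and $g$ are built from $m$ affine functions by sums and maxima of any depth, and let $R$ be the Lipschitz bound read off this representation. We give a Las Vegas algorithm that, from any $x_0$, computes in expected time $m^{O((R/\varepsilon)^2)}\cdot\mathrm{poly}(\text{input size})$ a point $x$ with
$$f(x)+\tfrac{\varepsilon}{2}\|x-x_0\|\le f(x_0),\qquad f(y)\ge f(x)-\varepsilon\|y-x\|\quad\text{for all }y.$$
This is an algorithmic form of Ekeland's variational principle, and it implies that $x$ itself is Clarke $\varepsilon$-stationary. The guarantee is worst-case, holds in every dimension, and uses no regularity condition or testing oracle.

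The main tool is a result on global optimization. After a small random linear tilt, a difference of polyhedral convex functions can be minimized globally in time single-exponential in the dimension and polynomial in the number of bits of accuracy. We also show that our search problem is W[1]-hard in $R/\varepsilon$, and that the exponent $(R/\varepsilon)^2$ is optimal in the first-order oracle model.

**Keywords:** Stationary Points; Piecewise Affine Functions; Ekeland's Variational Principle; DC Programming; Approximation Schemes; Smoothed Analysis

## 1 Introduction

A point $x$ is *$\varepsilon$-stationary* for a locally Lipschitz function $f:\mathbb R^d\to\mathbb R$ if $0\in\partial f(x)+\varepsilon\mathbb B$, where $\partial f$ is the Clarke subdifferential and $\mathbb B$ is the Euclidean unit ball. It is *$(\varepsilon,\delta)$-near-approximate stationary* (NAS) if it lies within distance $\delta$ of such a point. For smooth functions, gradient descent reaches an $\varepsilon$-stationary point in a number of steps known in advance. We ask what can be guaranteed for piecewise affine functions, the basic model of nonsmooth nonconvex optimization.

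**Motivation.** Two obstacles are known. First, an algorithm that sees a Lipschitz function only through a local oracle may need exponentially many queries to find an NAS point [14]. Second, when a PA function is given explicitly, testing $\varepsilon$-stationarity is NP-hard, as shown by Tian and So [19].

Tian and So also give a stopping rule for the subgradient method. It calls an oracle for the NP-hard test, unless a regularity condition makes the test easy, and it comes with no bound on the stopping time. This leaves the underlying question open:

> *Can a stationary point of an explicitly given PA function be computed, with certainty, in polynomial time?*

### 1.1 Our Results

We use the representation $f=h-g$ of [19], in which $h$ and $g$ are nested sums and maxima of $m$ affine functions. We also use the constant $R$ of [19, Section 5.1], obtained by replacing each affine function by the norm of its slope and evaluating the resulting expressions. For averaged losses such as the ramp loss, $R$ is a constant multiple of the largest data norm.

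| Task | $R/\varepsilon$ fixed | $R/\varepsilon$ part of the input |
|---|---|---|
| Test $\varepsilon$-stationarity | NP-hard (Proposition 5.1, after [19]) | NP-hard [19] |
| Find an $\varepsilon$-Ekeland point | **expected polynomial time** (Theorem 4.1) | NP-hard; W[1]-hard in $R/\varepsilon$ (Theorem 5.2) |

#### 1.1.1 Positive Results

Call $x$ an *$\varepsilon$-Ekeland point for $x_0$* if
$$f(x)+\tfrac\varepsilon2\|x-x_0\|\le f(x_0),\tag{E1}$$
$$f(y)\ge f(x)-\varepsilon\|y-x\|\quad\text{for all }y\in\mathbb R^d.\tag{E2}$$
Such points exist when $f$ is bounded below [7]. Condition (E2) implies $\varepsilon$-stationarity. It also excludes every descent direction of slope greater than $\varepsilon$, which Clarke stationarity does not.

**Theorem (cf. Theorem 4.1).** *An $\varepsilon$-Ekeland point for any given $x_0$ can be computed by a Las Vegas algorithm in expected time $m^{O((R/\varepsilon)^2)}\cdot\mathrm{poly}(\text{input size})$.*

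Thus any iterative method may be stopped at any iterate $x_0$. The algorithm returns an $\varepsilon$-stationary point that either certifies $x_0$ as $(\varepsilon,\delta)$-NAS or improves the objective by more than $\varepsilon\delta/2$. Corollary 6.1 gives a non-constructive test of the same kind for piecewise smooth functions, a direction proposed in [19, Section 7].

The proof rests on the following result.

**Theorem (Informal; cf. Theorem 3.1 and Corollary 3.2).** *Let $\varphi,\psi$ be polyhedral convex functions on $\mathbb R^r$, where $\varphi$ has bounded domain and $\psi$ is $L$-Lipschitz. After a random linear tilt of norm at most $\sigma$, a global minimizer of $\varphi-\psi$ can be computed with high probability in time $(2+L/\sigma)^{O(r)}\cdot\mathrm{poly}(\text{input size})$.*

#### 1.1.2 Negative Results

**Theorem (Informal; cf. Theorem 5.2).** *Finding an $\varepsilon$-Ekeland point is W[1]-hard with parameter $R/\varepsilon$. With first-order access to $h$ and $g$, it requires $m^{\Omega((R/\varepsilon)^2)}$ queries.*

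### 1.2 Our Techniques

**Dimension reduction.** All subgradients of $h$ and $g$ lie in the convex hull of $2m$ vectors of norm $O(R)$. It follows that a random subspace of dimension $r=O((R/\varepsilon)^2\log m)$ can imitate every step $u\in\mathbb R^d$, up to an error $\varepsilon\|u\|$ in the value of $f$. A global minimizer on a translate of this subspace therefore satisfies (E2).

**Global minimization in logarithmic dimension.** Enumerating the affine pieces on the subspace can take time $m^{\Omega(r)}$, which is not polynomial. We need time $2^{O(r)}$ together with exponentially high accuracy.

We search the space of subgradients of the *sum* $\varphi+\psi$. Each accuracy level defines a local norm on this space, and hence a covering by cells. Under a random tilt, a cell survives a necessary optimality test with probability at most $2^{O(r)}$ times its normalized volume. The cells pack into a bounded region, so the expected number of survivors is bounded independently of the accuracy.

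**Staying close to $x_0$.** Steps inside the subspace can be long in $\mathbb R^d$ and may violate (E1). When this happens, we replace the step by a short one with nearly the same effect on $f$. The slack in (E1) then grows geometrically.

### 1.3 Related Work and Organization

**Stationarity.** Goldstein stationarity allows convex combinations of gradients from a ball of radius $\delta$. It can be reached with $\tilde O(\delta^{-1}\varepsilon^{-3})$ queries [22, 6, 20], which is tight for zero-respecting algorithms [13]. For PA functions it yields NAS points once $\delta$ is below an instance-dependent threshold (cf. [20]), but this threshold can be exponentially small. Ye [21] shows that stationarity testing is polynomial for fixed dimension and depth, and W[1]-hard in the dimension. We know of no earlier worst-case polynomial bound for finding $\varepsilon$-stationary points in the representation of [19].

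**Borrowed ideas.** Random projections were used to find stationary points of smooth generalized linear models in [2]. Lemmas 4.2 and 4.3 are versions of standard width estimates [9], proved by Maurey's sampling argument [16] in the manner of [15].

Our cells are analogues of Macbeath regions [8], whose hierarchies were used for polytope membership in [3]. Deterministic nets of single-exponential size are known [5]; we include a short construction. Theorem 3.1 is a smoothed analysis in the sense of [18]. The closest predecessor we know is [12], which treats low-rank quasi-concave minimization in a time whose polynomial degree grows with the rank.

**Organization.** Section 2 fixes the input model. Section 3 treats global minimization, and Section 4 proves the main theorem. Lower bounds and applications follow in Sections 5 and 6.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean. All data are rational, running times are in the Turing model, and the constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

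### 2.1 Nonsmooth Analysis

**Fact 2.1** (cf. [4, Propositions 2.3.2 and 2.3.3]). *If $f$ is locally Lipschitz and $y$ is a local minimizer of $f+\varepsilon\|\cdot-x\|$, then $0\in\partial f(y)+\varepsilon\mathbb B$.*

In particular, (E2) implies that $x$ is $\varepsilon$-stationary.

### 2.2 Piecewise Affine Functions

**Definition 2.2.** A *convex circuit* is a directed acyclic graph whose $m\ge2$ sources are affine functions $c_l^\top x+\beta_l$. Every other node computes the maximum, or a nonnegative linear combination, of its predecessors. The *weight* of source $l$ is $\|c_l\|$. The weight of any other node is obtained by applying its operation to the weights of its predecessors. We say that $f=h-g$ is given with *weight at most $R$* if $h$ and $g$ are nodes of weight at most $R$.

The multi-composite form of [19] is the case where the circuit consists of two trees, and every PA function can be written in that form. The weight bounds the Lipschitz constants of $h$ and $g$, but it can exceed them.

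### 2.3 Facts from Polyhedral Geometry

A proper convex function is *LP-represented* if its epigraph is given as a coordinate projection of a rational polyhedron. The nodes of a convex circuit have such representations of polynomial size, with one variable per node. Sums, affine substitutions and restrictions to boxes preserve this property.

**Fact 2.3** (cf. [17, Chapters 10, 13 and 14]). *Let $\varphi$ be LP-represented with encoding length $n$.*

*(a) If $\operatorname{dom}\varphi$ is bounded, then for rational $z$ one can compute in polynomial time a minimizer of $\varphi(y)-z^\top y$ whose encoding length is $\mathrm{poly}(n)$, independently of $z$.*

*(b) For rational $y\in\operatorname{dom}\varphi$, LP duality expresses $\partial\varphi(y)$ as a projection of a polyhedron computable in polynomial time.*

*(c) If $\varphi$ is finite everywhere, it is the maximum of finitely many affine functions, each of encoding length $\mathrm{poly}(n)$.*

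We use two consequences of (c).

- **(P1)** If $f=h-g$ is bounded below, then $f(x_0)-\inf f\le2^{\mathrm{poly}(n)}$, where $n$ is the total input length. Indeed, minimizing $f$ over the region where a fixed pair of pieces is active is a linear program whose rows have polynomial length.
- **(P2)** If $\varphi$ is finite and $y$ has encoding length at most $b$, then $t\mapsto\varphi(y+tu)$ is affine on $[0,\rho]$ for every unit vector $u$, where $\rho=2^{-\mathrm{poly}(n,b)}$. Indeed, the pieces inactive at $y$ lie at least $2^{-\mathrm{poly}(n,b)}$ below $\varphi(y)$, and all slopes are at most $2^{\mathrm{poly}(n)}$.

**Fact 2.4.** *Let $q=\lceil\sqrt r\rceil$ and $\Lambda=(\sigma/q)\mathbb Z^r$. Every point of $\mathbb R^r$ is within distance $\sigma/2$ of $\Lambda$. For $c\ge1$, both $\operatorname{vol}(c\sigma\mathbb B)/(\sigma/q)^r$ and $|\Lambda\cap c\sigma\mathbb B|$ are at most $O(c)^r$.*

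The bounds follow from $\operatorname{vol}\mathbb B\le(2\pi\mathrm e/r)^{r/2}$. The lattice points can be listed coordinate by coordinate with polynomial overhead.

## 3 Global Minimization under a Random Tilt

### 3.1 Problem Setup

The input consists of:

- LP-represented functions $\varphi:\mathbb R^r\to\mathbb R\cup\{\infty\}$ and $\psi:\mathbb R^r\to\mathbb R$;
- numbers $T,\sigma,\eta>0$, where $\operatorname{dom}\varphi$ has diameter at most $T$;
- a finite set $\Gamma\subset\mathbb Q^r$ such that $\partial\psi(y)\subseteq\Gamma+\sigma\mathbb B$ for all $y$.

Let $n$ be the total encoding length, including the list $\Gamma$. Define
$$F_w(y):=\varphi(y)-\psi(y)-w^\top y,\qquad e_j:=2^{-j}\sigma T,$$
and let $J\ge0$ be the least integer with $e_J\le2\eta/3$. With $q$ and $\Lambda$ as in Fact 2.4, divide the cube $W=[-\sigma/q,\sigma/q]^r\subseteq\sigma\mathbb B$ into $2^{Jr}$ congruent subcubes. A *random tilt* $w$ is the center of a uniformly chosen subcube.

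**Theorem 3.1.** *For every tilt $w$, Algorithm 1 below returns a point $y$ with $F_w(y)\le\min F_w+\eta$. The encoding length of $y$ is polynomial in that of $\varphi$ and $\psi$ alone. For each $\gamma\in(0,1)$, with probability at least $1-\gamma$ over $w$, the running time is $2^{O(r)}\mathrm{poly}(n,1/\gamma)$.*

**Corollary 3.2.** *Suppose that $\psi$ is $L$-Lipschitz, and let $n_0$ be the encoding length of $(\varphi,\psi,T,\sigma,L)$. For a suitable $\eta$, with probability at least $1-\gamma$ an exact global minimizer of $F_w$ is found in time $(2+L/\sigma)^{O(r)}\mathrm{poly}(n_0,1/\gamma)$.*

### 3.2 A Family of Local Norms

For $z\in\mathbb R^r$ and $e>0$, define
$$E_z(y):=\varphi(y)+\psi(y)-z^\top y-\min_{y'}\big(\varphi(y')+\psi(y')-z^\top y'\big),$$
$$Y(z,e):=\{y:E_z(y)\le e\},\qquad \omega_{z,e}(u):=\max_{y,y'\in Y(z,e)}u^\top(y-y'),$$
$$\|u\|_{z,e}:=\max\{\omega_{z,e}(u)/e,\ \|u\|/\sigma\}.$$
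The width $\omega_{z,e}$ is a seminorm computable by linear programming. Hence $\|u\|_{z,e}$ can be compared exactly with a rational number in polynomial time. Since $\omega_{z,e}(u)\le T\|u\|$,
$$\|u\|/\sigma\le\|u\|_{z,e_j}\le2^j\|u\|/\sigma.\tag{3.1}$$
If $E_z(y_0)=0$ and $\lambda\ge1$, convexity gives $Y(z,\lambda e)-y_0\subseteq\lambda(Y(z,e)-y_0)$. Therefore
$$\omega_{z,e}\le\omega_{z,\lambda e}\le\lambda\,\omega_{z,e},\qquad\|\cdot\|_{z,e/2}\le2\|\cdot\|_{z,e}.\tag{3.2}$$

Call $(y,v)$ a *residual pair* of $z$ if
$$z=a+b\quad\text{and}\quad v=a-b\quad\text{for some }a\in\partial\varphi(y),\ b\in\partial\psi(y).$$
In this case $E_z(y)=0$. By the convex sum rule, every $z$ has a residual pair. For rational $z$, we compute one, denoted $(y(z),v(z))$, by applying Fact 2.3(a) to $\varphi+\psi$ and then using Fact 2.3(b).

**Lemma 3.3.** *Suppose that $\|z'-z\|_{z,e}\le1/2$.*

*(a) We have $\frac12\omega_{z,e}\le\omega_{z',e}\le2\omega_{z,e}$. The same inequalities hold for the norms.*

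*(b) If $(y,v)$ and $(y',v')$ are residual pairs of $z$ and $z'$, then*
$$\omega_{z,e}(v'-v)\le5e,\qquad F_{v'}(y)\le F_{v'}(y')+3e/2.$$

*Proof.* We first show that
$$Y(z',e/2)\subseteq Y(z,e)\subseteq Y(z',3e/2).\tag{3.3}$$
Put $u=z'-z$, so that $\omega_{z,e}(u)\le e/2$, and let $y_0$ minimize $E_z$. Suppose that $E_z(\xi)=\lambda e$ with $1<\lambda<\infty$. Then $y_0+(\xi-y_0)/\lambda\in Y(z,e)$, so $u^\top(\xi-y_0)\le\lambda e/2$. Hence
$$E_{z'}(\xi)\ge E_{z'}(\xi)-E_{z'}(y_0)=E_z(\xi)-u^\top(\xi-y_0)>e/2.$$
This proves the first inclusion. In particular, a minimizer $y_1$ of $E_{z'}$ lies in $Y(z,e)$. For $\xi\in Y(z,e)$ we then have
$$E_{z'}(\xi)=E_z(\xi)-E_z(y_1)-u^\top(\xi-y_1)\le3e/2,$$
which proves the second inclusion.

(a) By (3.2) and (3.3), $\omega_{z',e}\le2\omega_{z',e/2}\le2\omega_{z,e}$ and $\omega_{z,e}\le\omega_{z',3e/2}\le\frac32\omega_{z',e}$.

(b) Let $a,b$ be the subgradients defining $(y,v)$. For $\xi\in\operatorname{dom}\varphi$, the two numbers
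$$\varphi(\xi)-\varphi(y)-a^\top(\xi-y),\qquad\psi(\xi)-\psi(y)-b^\top(\xi-y)$$
are nonnegative. Their sum is $E_z(\xi)$ and their difference is $F_v(\xi)-F_v(y)$. Thus
$$|F_v(\xi)-F_v(y)|\le E_z(\xi),\quad\text{and likewise}\quad|F_{v'}(\xi)-F_{v'}(y')|\le E_{z'}(\xi).$$
By (3.3), the oscillations of $F_v$ and $F_{v'}$ on $Y(z,e)$ are at most $2e$ and $3e$. Their difference is the linear function $(v'-v)^\top\xi$, which gives the first claim. Taking $\xi=y\in Y(z',3e/2)$ gives the second. ∎

**Lemma 3.4.** *Let $z$ be rational, let $j\le J$, and let $K$ be the unit ball of $\|\cdot\|_{z,e_j}$. With $2^{O(r)}(J+1)$ norm comparisons, one can compute a set $N(z,e_j)\subseteq(2^{-2J-5}\Lambda)\cap3\sigma\mathbb B$ of size $2^{O(r)}$ such that $K\subseteq N(z,e_j)+\frac1{64}K$.*

*Proof.* Put $K_i=2^iK\cap\sigma\mathbb B$. By (3.1), $K_J=\sigma\mathbb B$ and $K_0=K$. Also $K_{i-1}\subseteq K_i\subseteq2K_{i-1}$. We construct sets $N_i$ with $K_i\subseteq N_i+\frac12K_i$, starting from $N_J=\Lambda\cap\frac32\sigma\mathbb B$.

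Given $N_i$, let $N'=N_i+\frac12N_i+\frac14N_i$. Then
$$K_{i-1}\subseteq N'+\tfrac18K_i\subseteq N'+\tfrac14K_{i-1}.$$
Greedily choose a maximal subset $N_{i-1}$ of $N'\cap\frac54K_{i-1}$ whose pairwise differences lie outside $\frac14K_{i-1}$. Maximality gives the covering property. The translates of $\frac18K_{i-1}$ by these points are disjoint and lie in $\frac{11}8K_{i-1}$, so $|N_{i-1}|\le11^r$. Finally, take $N(z,e_j)=\sum_{t=0}^52^{-t}N_0$. ∎

### 3.3 The Algorithm

Write $2\Gamma=\{2c:c\in\Gamma\}$ and $\Omega=2\Gamma+4\sigma\mathbb B$.

> **Algorithm 1.**
>
> 1. Set $Z_0=2\Gamma+(\Lambda\cap4\sigma\mathbb B)$.
> 2. For $j=1,\dots,J$:
>    - *Refine.* List the points of $z+N(z,e_{j-1})$ for all $z\in Z_{j-1}$.
>    - *Thin.* Scan the list. Keep a point $c$ unless $\|c-z\|_{z,e_j}\le1/4$ for a previously kept point $z$.
>    - *Prune.* Let $Z_j$ consist of the kept points $z\in\Omega$ with $\omega_{z,e_j}(w-v(z))\le5e_j$.
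> 3. Among the points $y(z)$ with $z\in Z_J$, return one with the smallest value of $F_w$.

### 3.4 Proofs of Theorem 3.1 and Corollary 3.2

Fix $w$, a global minimizer $y^*$ of $F_w$, and $b^*\in\partial\psi(y^*)$. For all $y$,
$$\varphi(y)-\varphi(y^*)\ge\psi(y)-\psi(y^*)+w^\top(y-y^*)\ge(b^*+w)^\top(y-y^*).$$
So $b^*+w\in\partial\varphi(y^*)$. Hence $(y^*,w)$ is a residual pair of
$$z^*:=2b^*+w\in2\Gamma+3\sigma\mathbb B.$$

**Lemma 3.5.** *For each $j\le J$ there is $z\in Z_j$ with $\|z^*-z\|_{z,e_j}\le1/2$.*

*Proof.* For $j=0$, use (3.1) and Fact 2.4. Suppose that $z\in Z_{j-1}$ has the property. The refined list contains a point $c$ with $\|z^*-c\|_{z,e_{j-1}}\le1/64$. Applying Lemma 3.3(a), then (3.2), then Lemma 3.3(a) again gives
$$\|z^*-c\|_{z^*,e_{j-1}}\le\tfrac1{32},\qquad\|z^*-c\|_{z^*,e_j}\le\tfrac1{16},\qquad\|z^*-c\|_{c,e_j}\le\tfrac18.$$
Some kept point $z'$, possibly $c$ itself, has $\|c-z'\|_{z',e_j}\le1/4$. Lemma 3.3(a) gives $\|z^*-c\|_{z',e_j}\le1/4$, and so $\|z^*-z'\|_{z',e_j}\le1/2$.

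It remains to check that $z'$ survives pruning. We have $z'\in\Omega$ because $\|z^*-z'\|\le\sigma/2$. Lemma 3.3(b), applied to $z'$ and $z^*$, gives $\omega_{z',e_j}(w-v(z'))\le5e_j$. ∎

The next bound is the key estimate. It does not depend on $j$.

**Lemma 3.6.** *For each $j\le J$, we have $\mathbb E_w|Z_j|\le2^{O(r)}|\Gamma|$.*

*Proof.* The case $j=0$ follows from Fact 2.4. Fix $j\ge1$, put $e=e_j$, and omit $e$ from the subscripts.

*Step 1: a packing independent of $w$.* For $x\in\Omega$, let $K_x=\{z:\|z-x\|_x\le1/80\}$. By (3.1), $K_x$ lies in $2\Gamma+5\sigma\mathbb B$ and contains a Euclidean ball of radius $2^{-j}\sigma/80$. We can therefore fix a finite maximal set $X\subseteq\Omega$ whose sets $K_x$ are pairwise disjoint. For each $x\in X$, fix a residual pair $(y_x,v_x)$.

By maximality, for each $z\in\Omega$ there are $x\in X$ and $t\in K_z\cap K_x$. Lemma 3.3(a) gives $\|\cdot\|_x\le2\|\cdot\|_t\le4\|\cdot\|_z$. Hence $\|z-x\|_x\le\frac4{80}+\frac1{80}=\frac1{16}$. Assign $z$ to this $x$.

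*Step 2: charging the survivors.* If $z$ and $z'$ are assigned to the same $x$, then $\|z-z'\|_x\le1/8$. Both $\|z-z'\|_z$ and $\|z-z'\|_{z'}$ are then at most $1/4$. By the thinning rule, the assignment is injective on $Z_j$.

If $z\in Z_j$ is assigned to $x$, the pruning rule and both parts of Lemma 3.3 give
$$\omega_x(w-v_x)\le2\omega_z(w-v(z))+\omega_x(v(z)-v_x)\le15e.$$
Consequently,
$$\mathbb E|Z_j|\le\sum_{x\in X}\Pr[\omega_x(w-v_x)\le15e].$$

*Step 3: volume.* Any two tilts satisfying the event for $x$ are at distance at most $30$ in $\|\cdot\|_x$. Every point of a subcube is within Euclidean distance $2^{-J}\sigma$ of its center. By (3.1), it is within distance $1$ in $\|\cdot\|_x$. The subcubes of all these tilts thus lie in one $\|\cdot\|_x$-ball of radius $31$, whose volume is $2480^r\operatorname{vol}K_x$. Since the sets $K_x$ are disjoint, Fact 2.4 gives
$$\mathbb E|Z_j|\le2480^r\sum_{x\in X}\frac{\operatorname{vol}K_x}{\operatorname{vol}W}\le2480^r\,|\Gamma|\,\frac{\operatorname{vol}(5\sigma\mathbb B)}{\operatorname{vol}W}\le2^{O(r)}|\Gamma|.\qquad∎$$

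*Proof of Theorem 3.1.* Take $z\in Z_J$ as in Lemma 3.5. Lemma 3.3(b) gives
$$F_w(y(z))\le F_w(y^*)+3e_J/2\le\min F_w+\eta.$$
The bound on the encoding length of the output is Fact 2.3(a).

Every listed point belongs to $2\Gamma+2^{-2J-5}\Lambda$ and is within distance $7\sigma$ of $2\Gamma$. It therefore has encoding length $\mathrm{poly}(n)$, and each comparison or residual computation takes polynomial time. The total time is $2^{O(r)}\mathrm{poly}(n,\sum_j|Z_j|)$. By Lemma 3.6 and Markov's inequality, $\sum_j|Z_j|\le(J+1)2^{O(r)}|\Gamma|/\gamma$ with probability at least $1-\gamma$. ∎

*Proof of Corollary 3.2.* Take $\Gamma=\Lambda\cap(L+\sigma)\mathbb B$. In the notation above, $b^*$ can be chosen rational, and every minimizer of $\varphi(y)-(b^*+w)^\top y$ also minimizes $F_w$. By Fact 2.3(a), the output and some global minimizer both have encoding length at most $\ell=\mathrm{poly}(n_0)$.

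Two distinct vectors $y,y'$ of this length differ by at least $2^{-2\ell}$ in some coordinate. Conditioning on the other coordinates of $w$ gives
$$\Pr\big[|F_w(y)-F_w(y')|\le\eta\big]\le2^{2\ell}q\eta/\sigma+2^{-J}.$$
There are $2^{O(\ell)}$ such pairs, and $2^{-J}\le\eta/(\sigma T)$. For $\eta=\gamma\,2^{-\mathrm{poly}(n_0)}$, no such pair has values within $\eta$, except with probability $\gamma/2$. The output is then exact. Apply Theorem 3.1 with $\gamma/2$. ∎

## 4 The Approximation Scheme

**Theorem 4.1.** *Let $f=h-g:\mathbb R^d\to\mathbb R$ be bounded below and given by a convex circuit with $m$ sources and weight at most $R$. Let $x_0\in\mathbb Q^d$ and $0<\varepsilon\le R$, and let $n$ be the total encoding length. There is a randomized algorithm that always returns a rational $\varepsilon$-Ekeland point for $x_0$, in expected time $m^{O((R/\varepsilon)^2)}\mathrm{poly}(n)$.*

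Throughout this section,
$$\kappa:=\varepsilon/20,\qquad k:=\lceil(7R/\kappa)^2\rceil,$$
and $\Delta=2^{\mathrm{poly}(n)}$ is the bound on $f(x_0)-\inf f$ from (P1).

### 4.1 A Random Subspace

For each nonzero source slope $c_l$, choose a positive rational multiple $s_l$ with $2R\le\|s_l\|\le3R$. Put $s_l=0$ if $c_l=0$. Define
$$S:=\operatorname{conv}\{\pm s_1,\dots,\pm s_m\},\qquad\|u\|_S:=\max_{v\in S}v^\top u.$$
By induction with the convex sum and maximum rules, the subgradients of a node of weight $t$ lie in $\frac t{2R}S$. Those of $h$ and $g$ therefore lie in $\frac12S$, and
$$|f(x)-f(y)|\le\|x-y\|_S.\tag{4.1}$$

Let $U$ be the set of averages of $k$ vectors from $\{\pm s_l\}$, with repetitions allowed. Then $|U|\le(2m)^k$. Choose a sufficiently large perfect square $r=O(k\log m)$, and let $A$ be a $d\times r$ matrix with independent uniform entries $\pm1/\sqrt r$. By the Johnson–Lindenstrauss lemma in the form of [1], with probability at least $1/2$,
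$$\|u\|/1.1\le\|A^\top u\|\le1.1\|u\|\qquad\text{for all }u\in U.\tag{4.2}$$
We check (4.2) by enumeration and resample until it holds. The Frobenius norm of $A$ is $\sqrt d$, so $\|A\xi\|\le\sqrt d\,\|\xi\|$.

**Lemma 4.2.** *We have $A^\top S\subseteq A^\top U+\frac\kappa2\mathbb B$. Moreover, for all $v\in S$,*
$$\|A^\top v\|\le1.1\|v\|+\kappa,\qquad\|v\|\le1.1\|A^\top v\|+\kappa.$$

*Proof.* Write $v$ as the mean of a distribution on $\{\pm s_l\}$, and let $u\in U$ be the average of $k$ independent samples. Since $\|s_l\|\le3R$ and $\|A^\top s_l\|\le3.3R$, both $\mathbb E\|u-v\|^2$ and $\mathbb E\|A^\top(u-v)\|^2$ are at most $(3.3R)^2/k\le\kappa^2/4$. This proves the inclusion. Jensen's inequality and (4.2) give
$$\|A^\top v\|\le\mathbb E\|A^\top u\|\le1.1\,\mathbb E\|u\|\le1.1(\|v\|+\kappa/2).$$
The other inequality is proved in the same way. ∎

**Lemma 4.3.**

*(a) For every $u\in\mathbb R^d$ there is $\zeta\in\mathbb R^r$ with $\|u-A\zeta\|_S+17\kappa\|\zeta\|\le20\kappa\|u\|$.*

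*(b) For every $\xi\in\mathbb R^r$ there is $u\in\mathbb R^d$ with $\|u-A\xi\|_S+10\kappa\|u\|\le12\kappa\|\xi\|$.*

*Proof.* Both left-hand sides attain their minima, by coercivity. Since $S$ is compact and convex, the minimax theorem shows that these minima equal, respectively,
$$\max\{v^\top u:v\in S,\ \|A^\top v\|\le17\kappa\},\qquad\max\{-v^\top A\xi:v\in S,\ \|v\|\le10\kappa\}.$$
By Lemma 4.2, $\|v\|\le19.7\kappa$ in the first maximum, and $\|A^\top v\|\le12\kappa$ in the second. ∎

### 4.2 One Step in the Subspace

**Lemma 4.4.** *Let $x$ be a rational point of encoding length $b$ with $f(x)\le f(x_0)$. In expected time $m^{O(k)}\mathrm{poly}(n,b)$, one can compute $\xi\in\mathbb Q^r$ such that $x+A\xi$ satisfies (E2) and*
$$f(x+A\xi)+14\kappa\|\xi\|\le f(x).\tag{4.3}$$
*The encoding length of $\xi$ is always at most $m^{O(k)}\mathrm{poly}(n,b)$.*

*Proof.* We use the polyhedral penalty
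$$p(\xi):=\max\{c^\top\xi:c\in(\kappa/\sqrt r)\mathbb Z^r,\ \|c\|\le16\kappa\}.$$
It is $16\kappa$-Lipschitz and, by Fact 2.4, has $2^{O(r)}$ pieces. Rounding the coordinates of $16\kappa\xi/\|\xi\|$ toward zero shows that $p(\xi)\ge15\kappa\|\xi\|$.

Let $\varphi(\xi)=h(x+A\xi)+p(\xi)$ on the box $D=[-\Delta/\kappa,\Delta/\kappa]^r$, and let $\varphi=\infty$ elsewhere. Put
$$\psi(\xi)=g(x+A\xi),\qquad\sigma=\kappa/2,\qquad\Gamma=A^\top U,\qquad T=2\sqrt r\,\Delta/\kappa.$$
By Lemma 4.2, these data satisfy the assumptions of Theorem 3.1.

The bound on the output length in that theorem does not depend on $\eta$ or $w$. By (P2), we can therefore fix $\rho>0$ in advance so that, for any $w$,
$$\Phi(\xi'):=f(x+A\xi')+p(\xi')-w^\top\xi'$$
is affine on every segment of length $\rho$ starting at the output. Set $\eta=\kappa\rho/2$. Run Algorithm 1, restarting with a fresh tilt whenever the time bound for $\gamma=1/2$ is exceeded. Since $2^{O(r)}$ and $|\Gamma|$ are $m^{O(k)}$, the time and length bounds follow. Let $\xi$ be the output.

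Outside $D$ we have $\Phi\ge\inf f+14\Delta\ge f(x)=\Phi(0)$. Hence $\Phi(\xi')\ge\Phi(\xi)-\eta$ for all $\xi'\in\mathbb R^r$. It follows that
$$\Phi(\xi')\ge\Phi(\xi)-\tfrac\kappa2\|\xi'-\xi\|\qquad\text{for all }\xi'.\tag{4.4}$$
Indeed, (4.4) is immediate when $\|\xi'-\xi\|\ge\rho$, and it extends to shorter distances by affine interpolation along rays.

Taking $\xi'=0$ in (4.4) and using $\|w\|\le\kappa/2$ gives (4.3). Put $\bar x=x+A\xi$. Taking $\xi'=\xi+\zeta$ gives
$$f(\bar x+A\zeta)\ge f(\bar x)-17\kappa\|\zeta\|\qquad\text{for all }\zeta.$$
For any $u\in\mathbb R^d$, choose $\zeta$ by Lemma 4.3(a). Then (4.1) yields
$$f(\bar x+u)\ge f(\bar x)-17\kappa\|\zeta\|-\|u-A\zeta\|_S\ge f(\bar x)-\varepsilon\|u\|.\qquad∎$$

### 4.3 Proof of Theorem 4.1

Define the slack
$$\mu(x):=f(x_0)-f(x)-10\kappa\|x-x_0\|.$$
Condition (E1) says that $\mu(x)\ge0$, which can be checked exactly.

> **Algorithm 2.** Choose $A$ satisfying (4.2). For $t=0,1,2,\dots$:
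>
> 1. Compute $\xi_t$ from $x_t$ by Lemma 4.4.
> 2. If $\mu(x_t+A\xi_t)\ge0$, return $x_t+A\xi_t$.
> 3. Otherwise, compute $u_t$ with $\|u_t-A\xi_t\|_S+10\kappa\|u_t\|\le13\kappa\|\xi_t\|$, and set $x_{t+1}=x_t+u_t$.

**Step 1: correctness.** By (4.1) and (4.3),
$$f(x_{t+1})+10\kappa\|u_t\|\le f(x_t+A\xi_t)+13\kappa\|\xi_t\|\le f(x_t)-\kappa\|\xi_t\|.$$
Therefore
$$\mu(x_{t+1})\ge\mu(x_t)+\kappa\|\xi_t\|.\tag{4.5}$$
Since $\mu(x_0)=0$, every iterate has $\mu(x_t)\ge0$. Thus $f(x_t)\le f(x_0)$, as Lemma 4.4 requires, and $\|x_t-x_0\|\le\Delta/(10\kappa)$. The returned point satisfies (E2) by Lemma 4.4, and (E1) by the test in line 2.

**Step 2: number of iterations.** If the test fails at iteration $t$, then
$$0>\mu(x_t+A\xi_t)\ge\mu(x_t)-10\kappa\sqrt d\,\|\xi_t\|.$$
Hence
$$\kappa\|\xi_t\|>\mu(x_t)/(10\sqrt d),\tag{4.6}$$
and in particular $\xi_t\ne0$. If the first test fails, (4.5) and the length bound on $\xi_0$ give $\mu(x_1)\ge\kappa\|\xi_0\|\ge2^{-B}$, where $B=m^{O(k)}\mathrm{poly}(n)$. By (4.5) and (4.6), each further failure multiplies the slack by at least $1+1/(10\sqrt d)$. Since $\mu\le\Delta$, there are $O(\sqrt d\,(B+\log\Delta))$ iterations.

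**Step 3: bit complexity.** The function of $u_t$ in line 3 is convex and $(3R+10\kappa)$-Lipschitz. By Lemma 4.3(b), its minimum is at most $12\kappa\|\xi_t\|$ and is attained in $1.2\|\xi_t\|\mathbb B$. The ellipsoid method [11] minimizes it to accuracy $\kappa\|\xi_t\|/2$ in polynomial time.

By Step 2, $\kappa\|\xi_t\|\ge2^{-B}/(10\sqrt d)$ whenever line 3 is executed. We can thus round every $u_t$ to one fixed grid $2^{-B'}\mathbb Z^d$, with $B'=B+\mathrm{poly}(n)$, at an additional cost of at most $\kappa\|\xi_t\|/2$. The iterates lie in $x_0+2^{-B'}\mathbb Z^d$ and are bounded by Step 1, so their encoding lengths are $m^{O(k)}\mathrm{poly}(n)$. The total expected time is $m^{O(k)}\mathrm{poly}(n)$, and $k=O((R/\varepsilon)^2)$. ∎

## 5 Computational Complexity

### 5.1 Testing

Fixing $R/\varepsilon$ does not make testing easy. The following is a rescaling of the gadget of [19], with an extra coordinate as in [21].

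**Proposition 5.1.** *For lower-bounded $f$ of weight at most $3$, deciding whether $0$ is $\frac14$-stationary is NP-hard.*

*Proof.* Let $h_0(x)=\lambda\|x\|_\infty$ and $g_0(x)=\max\{h_0(x),\sum_i|y_i^\top x|\}$, where $\lambda\in\mathbb N$ and the vectors $y_i$ have entries in $\{-1,0,1\}$. By [19, Section 3.4], deciding whether $h_0\not\equiv g_0$ is NP-hard. Scale both functions by a common factor so that their weights are at most $1$, and put
$$f(x,t)=\tfrac t2+\max\{h_0(x)-g_0(x),-\tfrac{|t|}2\}+\max\{0,-t-1\}.$$
Then $f\ge-1$, and the decomposition with $g=g_0+|t|/2$ has weight at most $3$.

If $h_0\equiv g_0$, then $f=t/2$ near the origin. Otherwise, $f$ vanishes on the nonempty open cone $\{0<t<2(g_0(x)-h_0(x))\}$, so $0\in\partial f(0)$. ∎

### 5.2 Finding

In the *first-order oracle model*, an algorithm knows the sources, $R$, and a bound on the encoding length. It may query the values of $h$ and $g$ and one subgradient of each.

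Our algorithm can be run in this model. It uses the wiring of the circuit only to evaluate $h$ and $g$ and to obtain primal and dual solutions of linear programs over their epigraphs. The ellipsoid method provides these with polynomially many queries [11, Sections 6.4 and 6.5].

**Theorem 5.2.** *Consider the problem of finding an $\varepsilon$-Ekeland point for $x_0=0$.*

*(a) It is NP-hard, and it is W[1]-hard with parameter $R/\varepsilon$.*

*(b) For arbitrarily large values of $R/\varepsilon$, and infinitely many $m$ for each, any randomized first-order algorithm with success probability at least $1/2$ needs at least $\frac12m^{(R/\varepsilon)^2/128}-1$ queries. The hard circuits have size $\mathrm{poly}(m)$.*

*Proof.* Let $x\in\mathbb R^{k\times N}$. For a word $\alpha\in[N]^k$, put $\ell_\alpha(x)=\frac1k\sum_ix_{i,\alpha_i}$. For a nonempty set $\mathcal A$ of words, define
$$g(x)=\frac1k\sum_i\max_vx_{i,v},\qquad h=\max\Big\{\max_{\alpha\in\mathcal A}\ell_\alpha,\ g-1\Big\}.$$
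Then $-1\le f\le0$ and $f(0)=0$.

Suppose that a word $\alpha^*$ differs from every word of $\mathcal A$ in at least $\theta k$ positions. Its indicator vector $u$ has $\|u\|=\sqrt k$ and $f'(0;u)\le-\theta$. If $\varepsilon<\theta/\sqrt k$, the origin violates (E2). By (E1), every solution then has $f(x)<0$.

(a) Take a graph on $[N]$ and $k\ge2$. Let $\mathcal A$ be the set of words that do not list a $k$-clique. As in [21], $\max_{\alpha\in\mathcal A}\ell_\alpha$ is the maximum of
$$\frac1k\Big(x_{i,v}+x_{j,v'}+\sum_{l\ne i,j}\max_{v''}x_{l,v''}\Big)$$
over $i<j$ and over equal or nonadjacent vertices $v,v'$. This is a circuit of polynomial size and weight $1$. Set $R=1$ and $\varepsilon=1/k^2$.

If a $k$-clique exists, we can take $\theta=1/k$, so every solution is nonzero. Otherwise $f\equiv0$, and (E1) forces $x=0$. This is a polynomial-time parameterized reduction from $k$-Clique.

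(b) Let $k$ be an even perfect square, $N\ge\max\{16,k+1\}$, $R=1$, and $\varepsilon=1/(4\sqrt k)$. Draw $\alpha^*$ uniformly. Let $\mathcal A$ consist of the words agreeing with $\alpha^*$ in at most $k/2$ positions, so that $\theta=1/2$.

Dynamic programming over the position and the number of agreements computes $\max_{\alpha\in\mathcal A}\ell_\alpha$ by a polynomial-size circuit of weight $1$. The sources are the coordinates and the constant $-1$. They do not depend on $\alpha^*$, and $m=kN+1\le N^2$.

Let $\alpha(x)$ list the first maximizing index in each row of $x$. If $\alpha(x)\in\mathcal A$, then $h(x)=g(x)$, and the oracle may return $\nabla\ell_{\alpha(x)}$ for both functions. This default answer does not depend on $\alpha^*$. A solution has $f(x)<0$, and hence $\alpha(x)\notin\mathcal A$. For fixed $x$,
$$\Pr[\alpha(x)\notin\mathcal A]\le2^kN^{-k/2}\le N^{-k/4}\le m^{-k/8}.$$

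Fix the random bits of a $Q$-query algorithm and run it on the default answers. It can succeed on the true instance only if one of the queries in this run, or its output, has $\alpha(x)\notin\mathcal A$. Its success probability is thus at most $(Q+1)m^{-k/8}$. Finally, $k/8=(R/\varepsilon)^2/128$. ∎

## 6 Applications

### 6.1 A Stopping Rule for Piecewise Smooth Functions

**Corollary 6.1.** *Let $F$ be locally Lipschitz. Suppose that $f=h-g$ has weight at most $R\ge\varepsilon$ and that $|F-f|\le\varepsilon\delta/64$ on $x_0+\delta\mathbb B$. In expected time $m^{O((R/\varepsilon)^2)}\mathrm{poly}(n)$, one can either certify that $x_0$ is $(\varepsilon,\delta)$-NAS for $F$, or find $x\in x_0+\delta\mathbb B$ with $F(x)\le F(x_0)-\varepsilon\delta/32$.*

*Proof.* The function
$$\tilde f=\max\{f,f(x_0)-\varepsilon\delta/8\}=\max\{h,\ g+f(x_0)-\varepsilon\delta/8\}-g$$
is bounded below and has weight at most $R$. Compute an $(\varepsilon/2)$-Ekeland point $x$ of $\tilde f$ for $x_0$. By (E1), $\|x-x_0\|\le\delta/2$.

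If $\tilde f(x)\le f(x_0)-\varepsilon\delta/16$, then $F(x)\le F(x_0)-\varepsilon\delta/32$.

Otherwise, (E2) shows that $\tilde f>f(x_0)-\varepsilon\delta/8$ on the ball $x+\frac\delta8\mathbb B$, so $\tilde f=f$ there. For $y$ on the boundary of this ball,
$$F(y)+\varepsilon\|y-x\|\ge F(x)-\frac{\varepsilon\delta}{32}-\frac{\varepsilon\delta}{16}+\frac{\varepsilon\delta}8>F(x).$$
Hence $F+\varepsilon\|\cdot-x\|$ attains its minimum over the ball at an interior point. This point is within distance $\delta$ of $x_0$, and it is $\varepsilon$-stationary by Fact 2.1. ∎

Suppose that $F$ is composed of absolute values and functions with Lipschitz gradients. Its piecewise linearization at $x_0$ has error $O(\|x-x_0\|^2)$ [10], so it supplies $f$ when $\delta/\varepsilon$ is small enough. This class includes deep ReLU networks with smooth training losses.

The test is independent of the method that produced $x_0$. It differs from the test of [19] in that, near a stationary point that is not a local minimizer, it may return a better point instead of a certificate.

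### 6.2 Ramp Loss and Piecewise Affine Regression

Let the data $(a_i,y_i)$ satisfy $\|a_i\|\le1$. For labels $y_i=\pm1$, the ramp loss with margin $\rho$ is
$$\max\{0,1-y_ia_i^\top x/\rho\}-\max\{0,-y_ia_i^\top x/\rho\}.$$
Its average over the data has weight at most $1/\rho$.

For PA regression, put $P_i=\max_ja_i^\top\theta_j$ and $Q_i=y_i+\max_ja_i^\top\theta_j'$. Since $|P_i-Q_i|=2\max\{P_i,Q_i\}-(P_i+Q_i)$, the mean absolute error has weight at most $2$.

In both cases, the exponent in Theorem 4.1 is independent of the dimension, the sample size and the number of pieces.

### 6.3 ReLU Networks

Consider a scalar ReLU network of any depth as a function of its input. Its *path norm* is the sum, over all paths from a first-layer unit to the output, of the Euclidean norm of that unit's weight vector times the absolute weights along the path.

Write each unit as a difference $h-g$ of circuit nodes. An activation is handled by $\max\{h-g,0\}=\max\{h,g\}-g$, and a negative coefficient exchanges $h$ and $g$. By induction, the weight is at most the path norm. Theorem 4.1 therefore applies to lower-bounded networks, with $R$ any upper bound on the path norm.

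## 7 Closing Remarks

At fixed relative accuracy, stationary points of PA functions can be found in polynomial time, even though recognizing them is NP-hard. Two limitations should be noted. The accuracy is relative to the weight $R$, which can be much larger than the Lipschitz constant of $f$. The constants in the exponent are also far too large for practical use.

The lower bounds in Theorem 5.2 use the descent condition (E1) and the exclusion of descent directions. We do not know whether Clarke $\varepsilon$-stationarity alone can be achieved in fixed-parameter time. It is also open whether the random tilt can be removed, and whether a similar scheme exists for the max-min representation with accuracy relative to the largest slope.

## References

[1] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.* 66, 2003.

[2] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

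[3] S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal approximate polytope membership. *SODA*, 2017.

[4] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[5] D. Dadush and S. Vempala. Near-optimal deterministic algorithms for volume computation via M-ellipsoids. *PNAS* 110, 2013.

[6] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.

[7] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47, 1974.

[8] G. Ewald, D. G. Larman, and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17, 1970.

[9] A. Garnaev and E. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR* 277, 1984.

[10] A. Griewank. On stable piecewise linearization and generalized algorithmic differentiation. *Optim. Methods Softw.* 28, 2013.

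[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] J. A. Kelner and E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. *FOCS*, 2007.

[13] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[14] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR* 23, 2022.

[15] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[17] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[18] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

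[19] L. Tian and A. M.-C. So. Testing approximate stationarity concepts for piecewise affine functions. *SODA*, 2025; arXiv:2501.03224.

[20] L. Tian, K. Zhou, and A. M.-C. So. On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions. *ICML*, 2022.

[21] Y. Ye. Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses. arXiv:2605.10219, 2026.

[22] J. Zhang, H. Lin, S. Jegelka, A. Jadbabaie, and S. Sra. Complexity of finding stationary points of nonsmooth nonconvex functions. *ICML*, 2020.
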